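\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\be}{\mathbf e}
\newcommand{\bn}{\mathbf n}
\newcommand{\bw}{\mathbf w}
\newcommand{\pd}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{The Non-Circular Under-Actuated Surface Vessel\\ Has No Translation-Equivariant Flat Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klotz and Vassiliou used Lie symmetries to show that the under-actuated surface vessel with linear damping is flat. Their flat output is not equivariant under translations of the plane. We prove that this cannot be repaired when the mass ratio satisfies $\gamma_1>0$, $\gamma_1\neq1$, that is, for every physical vessel of this model except the hovercraft. No smooth flat output of any order is translation-equivariant, even locally and even if it depends on time. More precisely, in every translation-invariant linearization by endogenous dynamic feedback the two integrator chains differ in length by at least two, and the longer one starts at a function of time and heading. For the same vessels we determine which subalgebras of the four-dimensional symmetry algebra admit equivariant flat outputs, show that no such linearization exists on a straight course, and classify the vessels up to translation-preserving equivalence. Time is not rescaled in any of these statements.
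\end{abstract}

\section{Introduction}

The familiar flat vehicles have flat outputs made of points and angles. A rigid motion of the vehicle then moves the output by a point transformation, so a motion planned in the output space can be carried from one place to another. It is natural to expect the same of a ship, whose dynamics do not depend on where the origin of the chart is placed.

We consider the standard horizontal-plane model \cite{Fossen} of an unmanned surface vessel (USV),
\begin{equation}\label{usv}
\begin{aligned}
\dot x&=u\cos\theta-v\sin\theta, &\qquad \dot u&=\gamma_1^{-1}vr-\beta_1u+u_1,\\
\dot y&=u\sin\theta+v\cos\theta, & \dot v&=-\gamma_1ur-\beta_2v,\\
\dot\theta&=r, & \dot r&=\gamma_2uv-\beta_3r+u_2 .
\end{aligned}
\end{equation}
The inputs $u_1,u_2$ absorb all parameters except $\gamma:=\gamma_1$ and $\beta:=\beta_2$. The first is a ratio of masses, and \emph{we assume $\gamma>0$ throughout}. The circular hull, or hovercraft, has $\gamma=1$, and its position $(x,y)$ is a flat output \cite{SRA}. We call the vessel \emph{generic} if $\gamma\ne1$.

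Klotz and Vassiliou \cite{KV} recently proved that the generic USV is flat as well; the model is also examined in \cite[Example 7.15]{Hartl}. Their construction starts from a symmetry group that contains the translations, and their compensator is translation-invariant. Their flat output is nevertheless not equivariant. One component is the heading, and a translation changes the other by a function of the heading and its first two derivatives. We ask whether this is a feature of the method or of the vessel.

It is a feature of the vessel. Theorem~\ref{main} shows that, up to triangular changes of output and the lengths of the chains, the linearization of \cite{KV} is the only translation-invariant endogenous linearization of the generic USV. In particular no flat output of any order is translation-equivariant. Section~\ref{consequences} draws further consequences.

Whether a flat system with symmetry has a symmetry-preserving flat output is a question of Martin, Murray and Rouchon \cite{MMR}. Positive results for classes of mechanical systems are given in \cite{RM} and \cite{WKK}; they concern outputs that depend on the configuration alone. Respondek \cite{Resp} relates symmetries to minimal flat outputs. An answer to the general question is announced, but not stated, in the seminar abstract \cite{IMPAN}, so we claim no priority for that question. The contribution here is the answer for the vessel, with no bound on the order of the output. The ruled surfaces in Section~\ref{realizations} come from the flatness criterion of Rouchon and Sluis \cite{Rouchon,Sluis}; see also \cite{AP}.

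\subsection{Flat outputs and invariant linearizations}

We work on the infinite prolongation of \eqref{usv}, with total derivative $D$, and write $\theta_i=D^i\theta$, $Y_i=D^iY$, and so on. As coordinates one may take $t,x,y,v$, the $\theta_i$ and the $D^iu$. Functions are smooth, depend on finitely many coordinates, and are defined on open sets. A \emph{flat output} is a pair $Y=(Y^1,Y^2)$ such that $t$ and the $Y^a_i$, $i\ge0$, form a local coordinate system. Symmetries are prolonged so as to commute with $D$.

\begin{definition}
A \emph{linearization} is a flat output $Y$ together with chain lengths $d_1\ge d_2\ge1$. Its \emph{state} consists of the $Y^a_i$ with $i<d_a$. It is \emph{invariant} under a Lie algebra $\mathfrak h$ of symmetries if each element of $\mathfrak h$ maps the state variables to functions of $t$ and the state. The output $Y$ is $\mathfrak h$-\emph{equivariant} if this holds with $d_1=d_2=1$.
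\end{definition}

If an endogenous compensator makes the vessel static feedback linearizable, the joint state of vessel and compensator is the state of a linearization. This linearization is translation-invariant whenever the translations act on the joint state. For example, they do so if the compensator variables do not involve $x$ and $y$.

In the proofs we pass to smaller open sets without comment. Thus ranks are constant, and a function under discussion vanishes either identically or nowhere.

\section{Action of the Lie Symmetries on the Flat Output}\label{symmetries}

The symmetry algebra $\mathfrak g$ found in \cite{KV} is spanned by the translations $T_b=b^1\pd_x+b^2\pd_y$, $b\in\mathbb R^2$, and by
\[
R=\pd_\theta-y\pd_x+x\pd_y,\qquad
S=x\pd_x+y\pd_y+u\pd_u+v\pd_v+u_1\pd_{u_1}-2\gamma_2uv\,\pd_{u_2}.
\]
Let $p=(x,y)$, $\be=(\cos\theta,\sin\theta)$ and $\bn=(-\sin\theta,\cos\theta)$, and set
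\[
q=p+\frac{v}{\gamma\theta_1}\,\be,\qquad
\bw=(\theta_2+\beta\theta_1)\,\bn+(1+\gamma)\theta_1^2\,\be,\qquad z=\bw\cdot q .
\]
From \eqref{usv},
\[
Dq=\frac{v}{\gamma\theta_1^2}\Big((1+\gamma)\theta_1^2\,\bn-(\theta_2+\beta\theta_1)\,\be\Big).
\]
Hence $\bw\cdot Dq=0$ and $Dz=(D\bw)\cdot q$. Consider the dense open set where $\theta_1\det(\bw,D\bw)\ne0$. There, arbitrary functions $\theta(t),z(t)$ determine in turn $q$, $v$, $p$ and $u$, and so a unique trajectory. Thus $(\theta,z)$ is a flat output. Up to a constant factor it is the output of \cite{KV}, with the position resolved in the body frame. We have
\begin{equation}\label{action}
T_b\theta=0,\quad T_bz=b\cdot\bw;\qquad R\theta=1,\quad Rz=0;\qquad S\theta=0,\quad Sz=z .
\end{equation}
So $(\theta,z)$ gives a $\mathfrak g$-invariant linearization whenever $d_1\ge d_2+2$. The lengths in \cite{KV} are $(6,4)$.

Unless stated otherwise we work in this dense open set. We shall often use the fact that \emph{the direction of $\bw$ depends on $\theta_2$}.

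\section{Heading Realizations}\label{realizations}

A second invariant linearization will turn out to give a state-space model in which the heading itself is an input. We first study such models.

\begin{definition}
A \emph{heading realization} consists of functions $Z=(Z^1,\dots,Z^n)$, $n\ge1$, and $\eta$ such that
\begin{enumerate}
\item[(i)] $t$, $Z$, the $\theta_i$ and the $\eta_i$ are coordinates, and $DZ=F(t,Z,\theta,\eta)$;
\item[(ii)] $T_bZ$ is a function of $(t,Z)$ for every $b$.
\end{enumerate}
Its \emph{velocity set} at $(t,Z)$ is the image of $(\theta,\eta)\mapsto F(t,Z,\theta,\eta)$.
\end{definition}

\begin{lemma}\label{degree}
Assume (i), with $n=0$ allowed. Then $z_0,\dots,z_{n-1}$ are functions of $t,Z$ and the $\theta_i$, and they can replace $Z$ as coordinates. The function $z_n$ depends on $\eta$ but not on its derivatives.
\end{lemma}

\begin{proof}
There is an integer $\ell$ such that $z_j$ involves no $\eta_i$ for $j<\ell$, and has highest $\eta$-derivative $\eta_{j-\ell}$ for $j\ge\ell$. Work modulo $dt$ and the $d\theta_i$. For large $j$, the independent forms $dz_0,\dots,dz_j$ lie in the span of $dZ,d\eta_0,\dots,d\eta_{j-\ell}$, so $\ell\le n$. The $n+1$ forms $dZ,d\eta$ are combinations of the $dz_j$, and only $j\le\ell$ can occur in them. So $\ell\ge n$.
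\end{proof}

Regard $t$ and the $\theta_i$ as parameters of vector fields on $Z$-space, and put $\pd_i=\pd/\pd\theta_i$. A field or distribution is \emph{rate-free} if it is independent of all $\theta_i$ with $i\ge1$. It is \emph{heading-free} if it is also independent of $\theta_0=\theta$. Angle brackets denote spans. The distributions
\[
G_l=\ker\{dz_0,\dots,dz_{n-2-l}\},\qquad -1\le l\le n-1,
\]
on $Z$-space are involutive and have rank $l+1$.

By Lemma~\ref{degree}, $F_\eta$ spans $G_0$, so its direction does not depend on $\eta$. Taking a suitable component of $F$ as the new $\eta$, we obtain
\[
F=f(t,Z,\theta)+\eta\,g(t,Z,\theta).
\]
Put $L=\pd_t+f+\sum_i\theta_{i+1}\pd_i$, $\nabla=[L,\cdot\,]$ and $g_l=\nabla^lg$. Since $Lz_j=z_{j+1}$ for $j\le n-2$, we have $g_lz_j=0$ for $j+l\le n-2$, and $g_lz_{n-1-l}=(-1)^lgz_{n-1}\ne0$. Therefore $G_l=\spn{g_0,\dots,g_l}$ is the usual flag of static linearization \cite{JR}.

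By (ii), each $T_b$ is a heading-free field on $Z$-space. The functions $T_bz_j=D^j(b\cdot\bw)$ depend only on the $\theta_i$. It follows that
\begin{equation}\label{Tflag}
[T_b,G_l]\subset G_l,\qquad \nabla T_b\in G_0,\qquad T_b\in G_{n-2}\iff b\cdot\bw=0 .
\end{equation}
In particular $G_{n-2}$ is not rate-free, and $n\ge2$.

Call a realization \emph{reduced} if none of $G_0,\dots,G_{n-2}$ is heading-free on any open set. Call it \emph{doubly ruled} if each velocity set is an open piece of a plane, or of a nondegenerate ruled quadric in an affine $3$-space. We use the classical theorem that a surface swept out by two transversal families of lines is locally of one of these kinds \cite[Lecture 16]{FT}.

\begin{lemma}\label{reduce}
If some heading realization has open pieces of planes as its velocity sets, then there is a reduced, doubly ruled heading realization.
\end{lemma}

\begin{proof}
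Suppose the given realization is not reduced, and let $l\le n-2$ be maximal with $G_l$ heading-free. Let $\tilde Z(t,Z)$ be a complete set of $\tilde n=n-1-l$ first integrals of $G_l$. For fixed parameters, $\tilde Z$ is an invertible function of $z_0,\dots,z_{\tilde n-1}$. Let $\tilde\eta$ be a component of $D\tilde Z$ that depends on $z_{\tilde n}$. Then $t,\tilde Z,\theta_i,\tilde\eta_i$ are coordinates, and $D\tilde Z=\tilde F(t,\tilde Z,\tilde\eta,\theta,\theta_1,\dots)$.

Since $g\tilde Z=0$, the functions $\tilde Z$, $D\tilde Z$ and $\tilde\eta$ depend only on $(t,Z,\theta)$. Hence $\tilde F$ does not involve $\theta_1,\theta_2,\dots$. Condition (ii) holds by \eqref{Tflag}. The new realization is reduced because $l$ is maximal.

In particular $\tilde g_\theta$ is not parallel to $\tilde g$. So at generic points $(\theta,\tilde\eta)$ are coordinates on the new velocity set, which is a surface ruled by the lines $\theta=\text{const}$. Now fix $(t,Z)$, and let $DZ$ move in its plane along a line on which $\theta$ varies. The vector $D\tilde Z=\pd_t\tilde Z+d\tilde Z(DZ)$ is an affine function of $DZ$. It therefore moves along a line in the new velocity set, transversal to the first ruling. Varying $Z$ with $\tilde Z$ fixed varies $\tilde\eta$, so these lines sweep out the surface.
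\end{proof}

The main work of the paper is the following statement.

\begin{proposition}\label{none}
If $\gamma>0$ and $\gamma\neq1$, there is no reduced, doubly ruled heading realization on any open set.
\end{proposition}

Its proof has two parts. Appendix~\ref{dimension} shows that such a realization has dimension four; this is the step that deals with outputs of arbitrary order. Appendix~\ref{four} reduces the four-dimensional case to two incompatible ordinary differential equations.

\section{Invariant Linearizations of the Generic USV}

Let $\gamma\ne1$, and let $(Y,d_1,d_2)$ be a translation-invariant linearization. Give $Y^a_i$ the weight $i-d_a$. Give a function the largest weight of the coordinates on which it depends, or $-\infty$ if it depends on $t$ alone. The operator $D$ raises weight by exactly one, and $T_bY^a_{d_a-1}$ has negative weight. Hence $T_b$ does not increase weight.

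We claim that $\theta$ depends on none of the $Y^2_i$. Suppose otherwise, and let $\kappa\ge-d_2$ be the weight of $\theta$.

If $\kappa>-d_2$, let $Z$ consist of the coordinates of weight less than $\kappa$. Replace one of the two coordinates of weight $\kappa$ by $\theta$, and call the other one $\eta$. This is a heading realization. Both coordinates of weight $\kappa$ are components of $DZ$, and the remaining components of $DZ$ belong to $Z$. So its velocity sets are pieces of planes, contrary to Lemma~\ref{reduce} and Proposition~\ref{none}.

If $\kappa=-d_2$, then $\theta$ depends on $Y^2$ but not on its derivatives, and $(\theta,Y^1)$ is a flat output. Lemma~\ref{degree} with $n=0$ makes $z$ a function of $t,Y^1$ and the $\theta_i$. Thus $b\cdot\bw=(\pd z/\pd Y^1)\,T_bY^1$. By its weight, $T_bY^1$ is a function of $(t,Y^1,\theta)$. The direction of $\bw$ would then be independent of $\theta_2$. This proves the claim.

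So $\theta=\theta(t,Y^1_0,\dots,Y^1_i)$ for some least $i$. Modulo $dt$ and the $d\theta_j$, the forms $dY^1_j$ then span a space of finite dimension. This would be false if $Y^1$ depended on some $z_j$. Hence $Y^1$ is a function of $t$ and the $\theta_j$, and comparing highest derivatives gives $i=0$.

Now $(\theta,Y^2)$ is a flat output. By Lemma~\ref{degree}, $z$ and $Y^2$ are functions of each other for fixed $t$ and $\theta_j$, and $b\cdot\bw=(\pd z/\pd Y^2)\,T_bY^2$. The last factor is a function of $t,Y^2,\theta_0,\dots,\theta_{d_1-d_2}$, so $d_1-d_2\ge2$.

These functional dependences have been obtained on a dense subset of the domain of $Y$, and they extend by continuity. This establishes the main result.

\begin{theorem}\label{main}
Let $\gamma_1>0$, $\gamma_1\ne1$, with the other parameters in \eqref{usv} arbitrary. Every translation-invariant linearization has $d_1\ge d_2+2$, and $Y^1$ is locally a function of $t$ and $\theta$. Wherever $(\theta,z)$ is a flat output, $Y^2$ is locally a function of $t$, $z$ and the $\theta_i$.
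\end{theorem}

The proof, appendices included, uses only that $(\theta,z)$ is a flat output with $T_b\theta=0$ and $T_bz=b\cdot\bw$. These facts survive if a smooth function $\Phi(t,\theta,\theta_1,\dots)$ is added to the equation for $\dot v$, since this only adds $(1+\gamma)\theta_1\Phi/\gamma$ to $Dz$. The theorem therefore also holds with sway--yaw coupling terms in $r$ and $\dot r$.

\section{Equivariant Flat Outputs and Further Consequences}\label{consequences}

\begin{corollary}\label{subgroups}
Let $\gamma_1>0$ and let $\mathfrak h\subset\mathfrak g$ be a subalgebra. The vessel has an $\mathfrak h$-equivariant flat output on some open set if and only if $\gamma_1=1$ or $\mathfrak h$ does not contain all translations.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{main}. If $\gamma=1$, then $D^2p+\beta Dp$ is parallel to $\be$, and $p$ is a $\mathfrak g$-equivariant flat output where this vector is nonzero.

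For the other cases, view elements of $\mathfrak g$ as fields $p\mapsto\lambda p+b$ on $\mathbb C$. If $\mathfrak h$ contains no nonzero translation, it is abelian and its elements have a common zero. With the origin there, $\mathfrak h\subset\spn{R,S}$, and $(\theta,z)$ is equivariant by \eqref{action}. If the translations in $\mathfrak h$ form a line $\spn{T_b}$, that line is an ideal, so every $\lambda$ is real. For a suitable origin $\mathfrak h\subset\spn{T_b,S}$, and $(\theta,\,z/(b\cdot\bw))$ is equivariant.
\end{proof}

So neither the Euclidean group, nor the group of translations and scalings used in \cite{KV}, acts by point transformations on any flat output of the generic USV.

\begin{corollary}
Let $\gamma_1>0$, $\gamma_1\neq1$. No translation-invariant linearization is defined near a point of a straight course, that is, a point where $\theta_i=0$ for all $i\ge1$.
\end{corollary}

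\begin{proof}
Otherwise $(\theta,Y^2)$ would be a flat output near that point. Restrict to the $D$-invariant set on which $\theta$ is constant and its derivatives vanish. There $t$ and the $Y^2_i$ are coordinates, and $Dv=-\beta v$. Considering the highest $Y^2_i$ that occurs in $v$, we see that $v$ depends on $t$ alone. But $v$ is a free coordinate on this set.
\end{proof}

By \cite{KV}, all vessels \eqref{usv} are locally equivalent to each other under endogenous transformations. Once the translations must be respected, two continuous invariants appear.

\begin{corollary}
Consider two vessels, each with $\gamma_1>0$, $\gamma_1\ne1$. A local isomorphism of their infinite prolongations that preserves $t$, $D$ and each $T_b$ exists if and only if they have the same $\gamma_1$ and the same $\beta_2$.
\end{corollary}

\begin{proof}
The other parameters are removed by static feedback. Conversely, Theorem~\ref{main} applied to the output $(\tilde\theta,\tilde z)$ of the second vessel gives $\tilde\theta=\Theta(t,\theta)$ and $\det(\tilde\bw,\bw)=0$. This is a polynomial identity in $\theta_1,\theta_2$. The coefficient of $\theta_2^2$ shows that $\Theta-\theta$ is a multiple of $\pi$. Those of $\theta_1^2\theta_2$ and $\theta_1^3$ then give $\tilde\gamma=\gamma$ and $\tilde\beta=\beta$.
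\end{proof}

Finally, the obstruction disappears for a pair of vessels. Where $\bw$ and $\tilde\bw$ are independent, define a point $p^*$ by $\bw\cdot p^*=z$ and $\tilde\bw\cdot p^*=\tilde z$. Then $(p^*,\theta,\tilde\theta)$ is a flat output of the pair. By \eqref{action} it is equivariant under the diagonal action of all of $\mathfrak g$.

\appendix

\section{The Dimension of a Doubly Ruled Realization}\label{dimension}

Fix a reduced, doubly ruled heading realization. The direction spaces of the affine hulls of its velocity sets form a heading-free distribution $\Lambda$ of rank at most $3$, which contains $g$ and $f_\theta$. We shall use the commutation rules
\begin{equation}\label{comm}
\pd_i\nabla=\nabla\pd_i+\pd_{i-1}\quad(i\ge1),\qquad \pd_0\nabla=\nabla\pd_0+[f_\theta,\cdot\,].
\end{equation}

Put $\zeta=\pd_0g$, $\zeta_j=\nabla^j\zeta$ and $\omega_j=\pd_0\zeta_j$, and let
\[
\Pi_j=\spn{g_0,\dots,g_j,\zeta_0,\dots,\zeta_j},\qquad K_j=\Pi_j+\spn{g_{j+1}},
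\]
with $\Pi_j=0$ for $j<0$. Let $N$ be least with $\zeta\in G_N$, and put $J=n-N$ and $M=\min(N,J)-1$. We have $J\ge1$, and $N\ge1$ because the realization is reduced. The fields $g_0,\dots,g_{N-1},\zeta_0,\dots,\zeta_{J-1}$ form a frame, and
\[
G_{N+j}=G_{N-1}+\Pi_j\qquad(-1\le j\le J-1).
\]

The dependence of the flag on the heading is described by $X_{ij}=\pd_ig_{i+j}$. By \eqref{comm},
\begin{equation}\label{rec}
X_{ij}=0\ \ (j<0),\qquad X_{i0}=\zeta,\qquad X_{i,j+1}=\nabla X_{ij}+X_{i-1,j+1}\ \ (i\ge1).
\end{equation}
We compare these fields with the generalized binomial coefficients
\[
c_{ij}=\binom{i+j-N}{j},\qquad c_{i,j+1}=c_{ij}+c_{i-1,j+1}.
\]
If $i+j<N$, then $c_{ij}$ is nonzero and has sign $(-1)^j$. If $i+j=N$ and $j\ge1$, then $c_{ij}=0$. Consider the statement
\[
(\mathrm I_j)\qquad \text{for all $0\le s\le j$ and $i\ge0$,\quad $\Pi_{s-1}$ is heading-free and $X_{is}\equiv c_{is}\zeta_s \bmod K_{s-1}$.}
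\]
By \eqref{rec}, $(\mathrm I_0)$ holds.

\begin{lemma}\label{tools}
Assume $(\mathrm I_j)$, where $0\le j\le M$.
\begin{enumerate}
\item[(a)] $K_{j-1}$, $\Pi_j$ and $K_j$ are rate-free, and $\pd_0K_{j-1}\subset\Pi_j$. The fields $\zeta_j$ and $\omega_j$ are rate-free modulo $\Pi_{j-1}$.

\item[(b)] Suppose $N\ge j+2$, and put $\rho=\pd_{N-j-1}g_N$. Then $\rho\in G_{N+j}$, and modulo $K_j$,
\begin{gather*}
X_{s,j+1}\equiv\rho+c_{s,j+1}\zeta_{j+1}\quad(s\ge0),\qquad \pd_s\rho\equiv0\quad(s\ge2),\\
\pd_1\rho\equiv(c_{1j}-c_{0,j+1})\,\omega_j,\qquad \pd_1X_{1,j+1}\equiv2c_{1j}\,\omega_j .
\end{gather*}

\item[(c)] Let either $r=j$ and $s_0\ge0$, or $r=j+1\le M$ and $s_0\ge1$. If a field $W$ and all $\pd_sW$ with $s\ge s_0$ lie in $G_{N+r-1}$, then $W\in\Pi_{r-1}+G_l$ with $l=\min(r+s_0-1,N-1)$.

\item[(d)] $\Pi_{j-1}$ and $\Pi_j$ are involutive.

\item[(e)] Suppose $\omega_j\notin\Pi_j$. Then $H=\Pi_j+\spn{\omega_j}$ is heading-free and involutive, and
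\[
X_{0,j+1}\equiv c_{0j}\zeta_{j+1}\mod H+K_j .
\]
If $H+K_j$ contains $\zeta_{j+1}$ and $g_{j+2}$, then it has rank $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\pd_sg_l\in\Pi_{l-s}$ whenever $l-s\le j$. For $s\ge1$, the identity $\pd_s\zeta_r=\nabla\pd_s\zeta_{r-1}+\pd_{s-1}\zeta_{r-1}$ gives $\pd_s\zeta_r\in\Pi_{r-1}$ by induction on $r\le j$. All assertions follow.

(b) Let $i=N-j-1\ge1$. Write $g_N$ in terms of $\zeta,g_0,\dots,g_{N-1}$ and apply $\pd_i$. This gives $\rho\in G_{N-1}+\Pi_j$. By \eqref{rec}, $X_{s,j+1}-X_{s-1,j+1}\equiv c_{sj}\zeta_{j+1}$. Since $X_{i,j+1}=\rho$ and $c_{i,j+1}=0$, the first congruence follows.

In particular $\rho\equiv X_{0,j+1}-c_{0,j+1}\zeta_{j+1}$. For $s\ge1$ we have
\[
\pd_sX_{0,j+1}=\pd_0X_{s,j+1-s},\qquad \pd_s\zeta_{j+1}=\nabla\pd_s\zeta_j+\pd_{s-1}\zeta_j .
\]
Modulo $\Pi_j$, these vanish for $s\ge2$, and for $s=1$ they equal $c_{1j}\omega_j$ and $\omega_j$. This gives the other congruences.

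(c) Suppose $W\equiv\alpha g_l$ modulo $\Pi_{r-1}+G_{l-1}$, where $\alpha\ne0$ and $r+s_0\le l\le N-1$. Put $s=l-r$. Modulo $G_{N+r-1}$ we get $\pd_sW\equiv\alpha X_{sr}\equiv\alpha c_{sr}\zeta_r$, by $(\mathrm I_j)$ if $r=j$ and by (a), (b) if $r=j+1$. This is nonzero because $s+r<N$ and $r\le J-1$, a contradiction.

(d) For $j-1\le l\le N-1$, the distribution $\Pi_{j-1}+G_l$ has a frame independent of all $\theta_s$ with $s\ge l-j+1$. Brackets of this frame are independent of the same variables, and lie in the involutive distribution $G_{N+j-1}$. By (c), $\Pi_{j-1}+G_l$ is involutive. The case $l=j-1$ gives $\Pi_{j-1}$.

If $j=N-1$, then $\Pi_j=G_{2N-1}$ is involutive. Otherwise take $l=j+1$. By (a) and $(\mathrm I_j)$,
\begin{equation}\label{E}
g_{j+1}=c_{1j}\theta_1\zeta_j+E,\qquad\text{with $E$ rate-free modulo $K_{j-1}$.}
\end{equation}
Involutivity of $K_{j-1}+\spn{g_{j+1}}$ is thus a set of polynomial identities in $\theta_1$. Since $c_{1j}\neq0$, their leading coefficients say that $K_{j-1}+\spn{\zeta_j}=\Pi_j$ is involutive.

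(e) We first show that $H=\Pi_j+\Lambda$. For $j=0$ this holds because $H\subset\Lambda$ and $H$ has rank $3$. Let $j\ge1$. Then $\Pi_0$ is heading-free and has corank at most one in $\Lambda$, so $f_{\theta\theta}\in\Pi_0+\spn{f_\theta}$. By \eqref{comm} and $(\mathrm I_j)$, we have $[f_\theta,\Pi_{j-2}]\subset\Pi_{j-1}$ and
\[
[f_\theta,g_{j-1}]\equiv(c_{0j}-c_{0,j-1})\zeta_j\bmod K_{j-1},\qquad
[f_\theta,\zeta_{j-1}]\equiv\omega_j\bmod\Pi_j .
\]
Applying $\pd_0$ to the first congruence gives
\[
[f_{\theta\theta},g_{j-1}]\equiv(c_{0j}-2c_{0,j-1})\,\omega_j\mod\Pi_j .
\]
The constant is nonzero, since $c_{0j}$ and $c_{0,j-1}$ have opposite signs. The left side lies in $\Pi_j+\spn{f_\theta}$, since $\Pi_{j-1}$ is involutive. So $H\subset\Pi_j+\Lambda$, and the ranks force equality. As $\pd_0\Pi_j\subset H$, the distribution $H$ is heading-free.

The bracket induces a heading-free skew form $\mathcal B$ on $H$, with values modulo $H$. It vanishes on $\Pi_j$ by (d). Applying $\pd_0$ to $\mathcal B(K_{j-1},\zeta_j)=0$ gives $\mathcal B(K_{j-1},H)=0$. Applying $\pd_0$ to $\mathcal B(g_j,\omega_j)=0$ then gives $c_{0j}\mathcal B(\zeta_j,\omega_j)=0$. So $H$ is involutive.

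In particular $[f_\theta,H]\subset H$, and \eqref{comm} gives the formula for $X_{0,j+1}$. If $H+K_j$ contains $\zeta_{j+1}$, it is therefore heading-free, and it contains $\nabla\omega_j=\pd_0\zeta_{j+1}-[f_\theta,\zeta_j]$. If it also contains $g_{j+2}$, it is $\nabla$-invariant and contains every $g_l$.
\end{proof}

\begin{lemma}\label{induction}
$(\mathrm I_M)$ holds, and $N>J$.
\end{lemma}

\begin{proof}
Assume $(\mathrm I_j)$ with $j<M$, and refer to the parts of Lemma~\ref{tools}. If $\omega_j\in\Pi_j$, then $\Pi_j$ is heading-free. Parts (b) and (c), with $r=j+1$ and $s_0=1$, give $\rho\in K_j$, and $(\mathrm I_{j+1})$ follows. We exclude the two other possibilities.

If $\omega_j\in K_j\setminus\Pi_j$, then $K_j=H$ is heading-free, so $X_{0,j+1}\in K_j$. By (b), $\zeta_{j+1}\in G_{N+j}$, which is false.

Suppose $\omega_j\notin K_j$. Then $\pd_1\rho\notin K_j$, so $\rho\notin K_j$. Part (c), with $r=j+1$ and $s_0=2$, shows that $N\ge j+3$ and that $g_{j+2}\equiv\lambda\rho$ modulo $K_j$ for some function $\lambda$. Modulo $H+K_j$, parts (b) and (e) give
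\[
\rho\equiv(c_{0j}-c_{0,j+1})\zeta_{j+1},\qquad \pd_1g_{j+2}\equiv(c_{0j}+c_{1j})\zeta_{j+1}.
\]
Assume for the moment that $\zeta_{j+1}\notin H+K_j$. Differentiating $g_{j+2}\equiv\lambda\rho$ once and then twice in $\theta_1$, we find
\[
\pd_1\lambda=\frac{c_{0j}+c_{1j}}{c_{0j}-c_{0,j+1}}
\qquad\text{and then}\qquad
\pd_1\lambda=\frac{c_{1j}}{c_{1j}-c_{0,j+1}} .
\]
Together these give $c_{1j}^2=c_{0j}c_{0,j+1}<0$, which is absurd. So $H+K_j$ contains $\zeta_{j+1}$, and hence $\rho$ and $g_{j+2}$. By (e), $n=2j+4$. But $n=N+J\ge(j+3)+(j+2)$. This contradiction completes the induction.

Now suppose $N\le J$, and put $j=M=N-1$. Both $G_{2N-2}=K_{j-1}$ and $G_{2N-1}=\Pi_j$ are rate-free, while $G_{n-2}$ is not. So $n\ge2N+2$. Since the realization is reduced, $\Pi_j$ is not heading-free, and (e) applies. Here $g_{j+1}=g_N\in\Pi_j$, so $K_j\subset H$ and $X_{0,j+1}\in H$. Hence $H$ contains $\zeta_{j+1}$, and also $g_{j+2}\in\nabla\Pi_j$. By (e), $n=2N+1$, a contradiction.
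\end{proof}

We now bring in the precise form of $\bw$.

\begin{lemma}\label{dimfour}
We have $n=4$, and $\Pi_0$ is heading-free and involutive. Modulo $\Pi_0$, the field $T_{\be}$ is a nonzero multiple of $g_1$. Moreover $T_{\bn}\notin K_0$, and
\[
X_{11}\equiv(1+\gamma)X_{01}\mod K_0 .
\]
\end{lemma}

\begin{proof}
Put $j=M=J-1$ and
\[
\tau=(1+\gamma)\theta_1^2\,T_{\bn}-(\theta_2+\beta\theta_1)\,T_{\be}.
\]
By \eqref{Tflag}, $\tau$ lies in $G_{n-2}=G_{N+j-1}$, whereas $\pd_2\tau=-T_{\be}$ does not. So $\tau$ is not in $\Pi_{j-1}+G_{j+1}$, which is independent of $\theta_2$ and contained in $G_{n-2}$. Lemma~\ref{tools}(c), with $r=j$ and $s_0=3$, now shows that $N\ge j+3$ and that $\tau\in\Pi_{j-1}+G_{j+2}$, with a nonzero $g_{j+2}$-component.

The fields $\tau$ and $\pd_2\tau$ span the translations pointwise, so all $T_b$ lie in $\Pi_j+G_{j+2}$. By \eqref{Tflag} so does $\nabla\tau$, and hence so does $g_{j+3}$. Therefore $N=j+3$ and $n=2J+2$. The relevant constants are now
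\[
c_{1j}=(-1)^jJ,\quad c_{2j}=(-1)^j,\quad c_{0,j+1}=(-1)^J(J+1),\quad c_{1,j+1}=(-1)^J .
\]

The distribution $K_j$ has corank one; let $\pi$ be a rate-free form with kernel $K_j$. The quotient by $K_{j-1}$ has rank three. With $E$ as in \eqref{E}, give it the rate-free volume form defined by $\det(\zeta_j,E,\cdot\,)=\pi$. We have shown that
\begin{equation}\label{det}
\det(g_{j+1},g_{j+2},\tau)=0,\qquad \pi(\tau)\ne0 .
\end{equation}
In the quotient, $\pd_2g_{j+1}=0$ and $\pd_2g_{j+2}=c_{2j}\zeta_j$. Applying $\pd_2^2$ to \eqref{det} gives $\pi(T_{\be})=0$. So $T_{\be}\equiv a_1\zeta_j+a_2E$ modulo $K_{j-1}$, with $a_1,a_2$ rate-free. Applying $\pd_0$ to this congruence, and $\pd_2$ to \eqref{det}, gives
\begin{gather}
0\ne\pi(T_{\bn})=a_1\pi(\omega_j)+a_2\pi(\pd_0E),\label{star0}\\
c_{2j}(1+\gamma)\theta_1^2\,\pi(T_{\bn})=(c_{1j}a_2\theta_1-a_1)\,\pi(g_{j+2}).\label{star}
\end{gather}
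By Lemma~\ref{tools}(b), $\pi(g_{j+2})$ is a polynomial of degree at most two in $\theta_1$, with quadratic term $c_{1j}\pi(\omega_j)\theta_1^2$.

If $\pi(\omega_j)\ne0$, the cubic term of \eqref{star} gives $a_2=0$. The quadratic term and \eqref{star0} then give $1+\gamma=-J$, contrary to $\gamma>0$. So $\pi(\omega_j)=0$. Now \eqref{star0} shows that $a_2$ and $\pi(X_{0,j+1})$ are nonzero, and the quadratic term of \eqref{star} reads
\begin{equation}\label{ratio}
(1+\gamma)\,\pi(X_{0,j+1})=J\,\pi(X_{1,j+1}).
\end{equation}

Suppose $J\ge2$. Then $g_{j+3}=g_N\in G_{n-2}$, so $\det(g_{j+1},g_{j+2},g_{j+3})=0$. Each $g_l$ is a polynomial in $\theta_1,\theta_2,\dots$; give $\theta_i$ degree $i$. Its coefficients of degree $d$ lie in $\Pi_{l-d}$ whenever $l-d\le j-1$. This follows by induction on $l$: the part $\sum\theta_{i+1}\pd_i$ of $\nabla$ raises degree by one and preserves each heading-free $\Pi_s$, while the part $[\pd_t+f,\cdot\,]$ preserves degree and maps such a $\Pi_s$ into $\Pi_{s+1}$. In particular $\pd_2^2g_{j+3}\in\Pi_{j-1}$.

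Applying $\pd_2^2$ to the determinant therefore gives $\pi(\rho)=0$, where $\rho=\pd_2g_N$. By Lemma~\ref{tools}(b), $\pi(X_{s,j+1})=c_{s,j+1}\pi(\zeta_{j+1})$. Then \eqref{ratio} becomes $1+\gamma=J/(J+1)$, again contrary to $\gamma>0$.

Hence $J=1$, $j=0$ and $n=4$. We know that $\omega_0\in K_0$. If $\omega_0\notin\Pi_0$, then $K_0=H$ is heading-free and $\pi(X_{01})=0$, which is false. So $\Pi_0$ is heading-free. It is involutive by Lemma~\ref{tools}(d). The remaining assertions follow from $a_2\ne0$, \eqref{star0} and \eqref{ratio}.
\end{proof}

\section{The Four-Dimensional Case}\label{four}

We complete the proof of Proposition~\ref{none}. Put $\ve=1-\gamma\ne0$ and $\nu=2\gamma-1$.

\subsection{A normal form}

By Lemma~\ref{dimfour}, the translations span a complement to $\Pi_0$. They preserve $\Pi_0$, since they preserve $G_0$ and commute with $\pd_0$. So $Z$-space has heading-free coordinates $(\bar p,\xi)\in\mathbb R^2\times\mathbb R^2$, possibly depending on $t$, with $T_b=b\cdot\pd_{\bar p}$ and $\Pi_0=\spn{\pd_\xi}$. Translations commute with $D$, so $D\bar p=V(t,\xi,\theta)$. Write $V=\bar u\,\be+\bar v\,\bn$.

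The vector $gV=-g_1\bar p$ is a nonzero multiple of $\be$. Rescale $g$, and with it $\eta$, so that $gV=\be$. Then $g$ does not depend on $\bar p$. We have $X_{01}\bar p=-\bn$ and, by \eqref{rec}, $X_{11}\bar p=-\bn-\zeta V$. Lemma~\ref{dimfour} now gives
\[
g\bar u=1,\qquad g\bar v=0,\qquad \zeta\bar v=\gamma .
\]

Let $\omega_0\equiv\mu\zeta$ modulo $g$. In the basis $\zeta,-T_{\be},-T_{\bn}$ of the quotient by $G_0$,
\begin{align*}
g_1&=(\theta_1+\cdots,\ 1,\ 0),\\
g_2&=(\theta_2+\mu\theta_1^2+\cdots,\ (\zeta\bar u)\,\theta_1+\cdots,\ (1+\gamma)\theta_1+\cdots),\\
\tau&=(0,\ \theta_2+\beta\theta_1,\ -(1+\gamma)\theta_1^2),
\end{align*}
where dots denote terms of lower degree. The coefficient of $\theta_1^4$ in \eqref{det} gives $\zeta\bar u=\mu$.

From now on fix $t$ and $\bar p$, and work on the $3$-space of $(\xi,\theta)$. The functions $\bar u,\bar v,\theta$ are also coordinates there, and $g=\pd_{\bar u}$. The symbol $\pd_0$ still means the derivative at fixed $\xi$. We have $g(\pd_0\bar v)=-\zeta\bar v=-\gamma$ and $\zeta(\pd_0\bar v)=-\omega_0\bar v=-\mu\gamma$. So both $g$ and $\zeta$ annihilate $\pd_0\bar v+\gamma\bar u$. For some function $\chi$, therefore,
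\begin{equation}\label{normal}
\pd_0\bar v=-\gamma\bar u+\chi(\theta),\qquad m:=\bn\cdot\pd_0V=\ve\bar u+\chi(\theta).
\end{equation}

Since $\ve\ne0$, we may assume $m\ne0$. Then $f_\theta\notin\Pi_0$, so the velocity set is not planar. Its lines $\theta=\text{const}$ are parallel to $\Pi_0$, so it is a hyperbolic paraboloid. Projecting its second ruling to the $\bar p$-components shows that $V$ moves on a line when $\xi$ is fixed:
\[
V=W(\xi)\,\be(\psi)+U\,\bn(\psi),\qquad\psi=\psi(\xi).
\]
Here $\be(\psi),\bn(\psi)$ denote $\be,\bn$ with $\psi$ in place of $\theta$. The function $U$ is an affine parameter on every line of the second ruling. Joining corresponding points on two such lines, we see that a nonzero multiple $\hat g=\lambda g$ has $\xi$-components $g^0(\xi)+Ug^1(\xi)$. The fields $g^0,g^1$ are independent, since $\zeta$ is not parallel to $g$.

\subsection{Two equations along the second ruling}

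Use $(\xi,U)$ as coordinates, and write a prime for $\pd_U$. Put $\varphi=\theta-\psi$ and $k=\tan\varphi$. From $V'=\bn(\psi)$ and \eqref{normal},
\begin{equation}\label{basic}
\theta'=\frac{\cos\varphi}{m},\qquad k'=\frac1{m\cos\varphi}\ne0,\qquad \pd_0\bar u=\bar v+km .
\end{equation}
Write $\hat g=g^0+Ug^1+a\,\pd_U$, and set
\[
A=-\hat g\psi=\hat g\varphi,\qquad Q=\hat gW+UA,\qquad P=\frac{A-2Q'}{Q}.
\]
Then $A$ and $Q$ are polynomials in $U$ of degrees at most $1$ and $2$, and $Q''=2A'$. The equation $\hat gV=\lambda\be$ says that $Q=\lambda\cos\varphi\ne0$ and $a=Qk+WA$.

Let $\Omega_0$ be the product of $dU$ with the area form on the $\xi$-plane that equals $1$ on $(g^0,g^1)$. Let $\Omega=d\bar u\wedge d\bar v\wedge d\theta$. Evaluate both on the frame $\hat g,[\pd_U,\hat g],\pd_U$, using $\pd_U=\theta'\pd_0$. This gives
\[
\Omega=\gamma\lambda^2\theta'^2\,\Omega_0=\gamma\,(Q/m)^2\,\Omega_0 .
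\]
We compute two divergences with respect to $\Omega$, each in both coordinate systems.

For $\hat g=\lambda\pd_{\bar u}$ the divergence is $\hat g\lambda/\lambda=\hat gQ/Q+kA$. It also equals
\[
a'+(\text{a polynomial of degree at most $1$ in }U)+2\hat gQ/Q-2\ve\lambda/m .
\]
Here $\lambda/m=Qk'$, and $\hat gQ-aQ'$ is a polynomial of degree at most $3$ in $U$. Equating the two expressions gives
\begin{equation}\label{odeA}
\nu k'=Pk+C/Q^2,\qquad\text{with $C$ a polynomial of degree at most $3$ in $U$.}
\end{equation}

By \eqref{normal} and \eqref{basic}, the divergence of $\pd_0$ is $\ve k+m(1+k^2)A/\lambda$. So that of $\pd_U=\theta'\pd_0$ is $\ve k\theta'+A/Q+\theta''/\theta'$. It also equals $2Q'/Q-2m'/m$. Substituting $m=\cos\varphi/\theta'$ and $\theta'=k'/(1+k^2)$ gives
\begin{equation}\label{odeB}
\frac{k''}{k'}-\frac{\ve kk'}{1+k^2}=P .
\end{equation}

The left side of \eqref{odeB} equals $\gamma k\theta'-m'/m=\theta'\big(\nu k-(\ve\bar v+\chi_\theta)/m\big)$. If $\nu=0$, it follows that $P\neq0$ at generic points. Fixing $\xi$, we obtain a contradiction with the next lemma, which proves Proposition~\ref{none}.

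\begin{lemma}
Let $\gamma>0$, $\gamma\ne1$. Let $A$, $Q\neq0$ and $C$ be real polynomials of degrees at most $1$, $2$ and $3$, with $Q''=2A'$. Put $P=(A-2Q')/Q$, and assume $P\ne0$ if $\nu=0$. Then no real function with $k'\ne0$ satisfies both \eqref{odeA} and \eqref{odeB} on an interval.
\end{lemma}

\begin{proof}
First, $k$ is algebraic. If $\nu=0$, it is rational by \eqref{odeA}. Otherwise $k'=\alpha_0+\alpha_1k$, where $\alpha_0,\alpha_1$ are real rational functions, not both zero. Substitution in $(1+k^2)(k''-Pk')-\ve kk'^2=0$ gives a polynomial equation for $k$ over $\mathbb R(U)$. It is nontrivial, because its left side at $k=\mathrm i$ is $-\ve\mathrm i(\alpha_0+\mathrm i\alpha_1)^2\ne0$. Continue $k$ to complex $U$. All its branches satisfy both equations.

Where a branch has a pole of order $e$, the left side of \eqref{odeB} has residue $-(1+\gamma e)\neq0$. Where $k\mp\mathrm i$ has a zero of integer order $e\ge1$, the residue is $e(1+\gamma)/2-1\ne0$. Away from the roots of $Q$, the function $P$ is holomorphic, and $k$ is unramified by \eqref{odeA}. So there all branches are holomorphic and omit $\pm\mathrm i$.

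By Picard's theorem, the universal cover of $\mathbb C\setminus\{Q=0\}$ is not $\mathbb C$. Thus $Q$ has two distinct roots $U_1,U_2$, and $P\sim-3/U$ at infinity. If a branch grew like $U^e$ with $e>0$, the left side of \eqref{odeB} would be $(\gamma e-1+o(1))/U$. Hence all branches are bounded at infinity. Multiplying \eqref{odeA} by $U$ shows that they have the common real limit $k_\infty=\frac13\lim UC/Q^2$.

If $k$ were rational, it would take the three values $\mathrm i,-\mathrm i,\infty$ at the two points $U_1,U_2$. So $\nu\ne0$, and $k$ has two distinct branches $k_1,k_2$ near infinity. By \eqref{odeA}, any two branches differ by a constant multiple of
\[
h=\exp\int P/\nu=(U-U_1)^{e_1}(U-U_2)^{e_2},\qquad e_1+e_2=-3/\nu .
\]
By \eqref{odeB}, $k_s-k_\infty\sim C_sU^{-2}$ with $C_s\ne0$, for $s=1,2$. Let $\sigma(k)=\int_{k_\infty}^k(1+\varsigma^2)^{-\ve/2}d\varsigma$. Equation \eqref{odeB} says that $\sigma(k_s)'$ has logarithmic derivative $P$, so $\sigma(k_1)=(C_1/C_2)\,\sigma(k_2)$. Since $k_1\ne k_2$, we get $C_1\ne C_2$. Thus $e_1+e_2=-2$, which means $\nu=3/2$ and $\gamma=5/4$.

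It remains to exclude this value. Being algebraic and nonconstant, $k$ has a pole, say over $U_1$. Let $e$ be the largest order of a pole of a branch there. The residue computation gives $e_1=-(1+\gamma e)/\nu=-(4+5e)/6$. A nonzero multiple of $h$ is a difference of branches, so $-e_1\le e$, that is, $e\ge4$. The term $C/Q^2$ is then negligible in \eqref{odeA}, whose leading terms give $\nu e=1+\gamma e$. So $e=4$, $e_1=-4$ and $e_2=2$, and $h$ is rational.

Some loop continues $k$ to $k+\alpha h$ with $\alpha\neq0$. Repeating it produces infinitely many branches, which is impossible for an algebraic function.
\end{proof}

\end{document}
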